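\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\title{Sharp moment conditions for the singular vector distribution\\ of sample covariance matrices with diagonal population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the singular vectors of $\Sigma^{1/2}X$. Here $\sqrt N X$ is an $M\times N$ matrix of i.i.d.\ copies of a real variable $q$ with mean zero and variance one, $M/N\to\phi\in(0,\infty)\setminus\{1\}$, and $\Sigma$ is diagonal and satisfies a regularity condition. We find the tail conditions under which a pair of singular vectors has the same limiting empirical distribution of entries as for Gaussian $q$. In the bulk, and at the left edge of every spectral component, finite variance suffices. For $\delta\in[0,1]$, universality holds for all indices at distance at least of order $N^\delta$ from a right edge if and only if $x^{4-2\delta}\PP(|q|>x)\to0$. For power tails of index in $(2,4)$ we locate the transition, including its constant. We also show that for such tails the first singular vectors at an interior right edge are Gaussian with the variance profile of the opposite side of the gap. The positive results extend to fixed entries of the right singular vectors, and of the left ones if $\Sigma$ has finitely many eigenvalues, each of macroscopic multiplicity. For test functions of polynomial growth, universality at the top edge forces all moments of $q$ to be finite.
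\end{abstract}

\section{Introduction}
Principal component analysis is often applied to data with heavy tails, while its high dimensional theory is calibrated on Gaussian samples. It is therefore useful to know how many moments the Gaussian predictions require.

For singular values much is known. The Marchenko--Pastur law needs only a finite variance \cite{S95}, and so does the convergence of the smallest singular value when the population covariance is the identity \cite{Tik}; see \cite{BLX1} for its fluctuations. The Tracy--Widom law at the top edge holds exactly when $x^4\PP(|q|>x)\to0$ \cite{DY}, as for Wigner matrices \cite{LY}. Beyond this threshold, single large entries create outliers \cite{ABP,BBP,Han}.

Distributional results for singular vectors assume much more. Following the work of Knowles and Yin \cite{KY} and Tao and Vu \cite{TV} on Wigner matrices, Ding \cite{Ding} treated diagonal populations whose spectrum may have several components. Assuming that all moments are finite, he proved universality for the first $N^\delta$ singular vectors at every edge, for some $\delta>0$. He proved it in the bulk when four moments match the Gaussian ones. Bourgade and Yau \cite{BY} obtained normality without moment matching for the identity population. Ding, Li and Yang \cite{DLY} found the limiting normal law for general regular populations, assuming high moments and a vanishing third moment. They remark that a fixed number of moments, such as eight, is enough, and that the third moment condition is not essential. The recent results of Benigni and Lopatto \cite{BL} for generalized Wigner matrices also assume all moments. For heavy tails, the localization length of the bottom singular vector changes at tail index two \cite{BLX2}, and L\'evy matrices have non-Gaussian eigenvectors \cite{ALM}. We know of no earlier Gaussian limit theorem for an individual singular vector under finite variance alone.

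In this paper we determine how far the moment assumptions of \cite{Ding} can be lowered. The two edges of a component play the same role in \cite{Ding}, but their thresholds turn out to be different. Moreover, the condition at a right edge becomes weaker as the exponent $\delta$ grows.

\paragraph{1.1. The model.} Let $X=(x_{i\mu})$ be an $M\times N$ matrix with $x_{i\mu}=N^{-1/2}q_{i\mu}$. Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_M)$ be deterministic and $Y=\Sigma^{1/2}X$.

\begin{assu}\label{A1}
The $q_{i\mu}$ are independent copies of a real random variable $q$, not depending on $N$, with $\E q=0$ and $\E q^2=1$. We have $M/N\to\phi\in(0,\infty)\setminus\{1\}$ and $\tau\le\sigma_i\le\tau^{-1}$ for a constant $\tau>0$. The measures $\pi_N=M^{-1}\sum_i\delta_{\sigma_i}$ converge weakly to a measure $\pi$.
\end{assu}

Write $Y=\sum_{\alpha\le M\wedge N}\sqrt{\lambda_\alpha}\,\xi_\alpha\zeta_\alpha^*$ with $\lambda_1\ge\lambda_2\ge\cdots$. Signs, and bases of degenerate singular spaces, are chosen uniformly at random.

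\paragraph{1.2. The limiting spectrum.} The empirical spectral distribution of $Y^*Y$ converges in probability to the deformed Marchenko--Pastur law $\rho$ \cite{S95}. Its Stieltjes transform $m$ satisfies
\begin{equation}\label{f}
z=f(m(z)),\qquad f(x):=-\frac1x+\phi\int\frac{\sigma}{1+x\sigma}\,\pi(d\sigma).
\end{equation}
By \cite{SC}, $m$ extends continuously and without zeros to $\overline{\mathbb C_+}\setminus\{0\}$, and on $(0,\infty)$ the measure $\rho$ has a density proportional to $\im m$.

\begin{assu}\label{A2}
(i) The set $\cS:=\supp\rho\cap(0,\infty)$ equals $\bigcup_{k=1}^p[a_{2k},a_{2k-1}]$, where $a_1>\dots>a_{2p}>0$.

(ii) For every compact $J\subset(0,\infty)$ there is $c>0$ such that $|1+m(E)\sigma_i|\ge c$ for all $E\in J$, all $i$ and all large $N$.
\end{assu}

The bound in (ii) passes to all $\sigma\in\supp\pi$. It is the limiting form of the bound that \cite[Appendix A]{KY1} derives from the regularity condition used in \cite{Ding}. We call $\Sigma$ \emph{discrete} if $\pi$ has finite support and every $\sigma_i$ lies in it. In that case Assumption \ref{A2} holds automatically, since $f$ is rational with poles at the points $-1/\sigma_i$.

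Put $a_0=\infty$ and $a_{2p+1}=0$, and let $J_k=(a_{2k+1},a_{2k})$, $0\le k\le p$, be the gaps. Define
\[
n_k:=\#\{i:1+m(E)\sigma_i<0\}\quad(E\in J_k,\ k<p),\qquad n_p:=M\wedge N .
\]
For large $N$ this does not depend on $E$, and $n_0=0$. The $k$-th component has $N_k:=n_k-n_{k-1}$ indices, which we write as
\begin{equation}\label{alpha}
\alpha=n_{k-1}+l,\qquad 1\le l\le N_k .
\end{equation}
Thus $l=1$ is its right edge and $l=N_k$ its left edge. Throughout, $k$ is fixed and $l=l(N)$ is deterministic. The classical location $\gamma_\alpha\in[a_{2k},a_{2k-1}]$ is defined by $\rho([\gamma_\alpha,a_{2k-1}])=(l/N_k)\rho([a_{2k},a_{2k-1}])$.

\paragraph{1.3. Main results.} For $E\in\cS$ let
\[
V_E(\sigma):=\frac{\sigma}{E\,|1+m(E)\sigma|^2},
\]
which is the variance profile found in \cite{DLY}. Let $\Gamma_E$ be the law of $(\sigma,V_E(\sigma)^{1/2}Z)$, where $\sigma\sim\pi$ and $Z\sim\mathrm N(0,1)$ are independent. For $u\in\R^M$ and $v\in\R^N$ put
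\[
\Delta_E(u,v):=d\Big(\frac1M\sum_i\delta_{(\sigma_i,\sqrt N u(i))},\ \Gamma_E\Big)+d\Big(\frac1N\sum_\mu\delta_{\sqrt Nv(\mu)},\ \mathrm N(0,1)\Big),
\]
where $d$ is the bounded Lipschitz distance.

\begin{defn}
The sequence $\alpha$ is \emph{universal} if $\Delta_{\gamma_\alpha}(\xi_\alpha,\zeta_\alpha)\to0$ in probability.
\end{defn}

Theorem \ref{T3} relates this notion to the one in \cite{Ding}.

\begin{thm}[The sharp tail condition]\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, fix $k\in\{1,\dots,p\}$ and $\delta\in[0,1]$. If
\begin{equation}\label{tail}
\lim_{x\to\infty}x^{4-2\delta}\,\PP(|q|>x)=0,
\end{equation}
then every sequence \eqref{alpha} with $\liminf l/N^\delta>0$ is universal. If \eqref{tail} fails, there is $c>0$ such that no sequence with $l\le\lceil cN^\delta\rceil$ is universal.
\end{thm}

For $\delta=1$, condition \eqref{tail} follows from $\E q^2<\infty$. Hence the bulk and all left edges are universal under finite variance alone. For $\delta=0$, the theorem says that the first singular vectors at any given right edge are universal if and only if $x^4\PP(|q|>x)\to0$.

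Next we describe how universality fails. Suppose that $\PP(|q|>x)$ is regularly varying of index $-\beta$, and put
\[
T_N:=N^2\,\PP(|q|>\sqrt N)=N^{2-\beta/2+o(1)},\qquad
\Lambda(E):=\phi\int\Big(\frac{-m(E)\sigma}{1+m(E)\sigma}\Big)_+^{\beta/2}\pi(d\sigma).
\]
By Lemma \ref{classical}(i), $\Lambda$ is continuous, positive and strictly decreasing on the closure of $J_{k-1}$ in $\R$. We set $\Lambda(a_0)=0$, its limit at infinity.

\begin{thm}[Three regimes at a right edge]\label{T2}
Under Assumptions \ref{A1} and \ref{A2}, let $\PP(|q|>x)$ be regularly varying of index $-\beta$ with $2<\beta<4$. Let $\alpha$ be as in \eqref{alpha}, with $l/T_N\to y\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $k\ge2$ and $y\le\Lambda(a_{2k-2})$, then $\alpha$ is not universal. Instead, $\Delta_{a_{2k-2}}(\xi_\alpha,\zeta_\alpha)\to0$ in probability.
\item[(ii)] If $\Lambda(a_{2k-2})<y<\Lambda(a_{2k-1})$, or if $k=1$ and $y=0$, then $\alpha$ is not universal. There is $c>0$ such that for every $\kappa>0$, with probability tending to one, the restriction of $(\xi_\alpha,\zeta_\alpha)$ to some set of at most $\kappa N$ coordinates has norm at least $c$.
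\item[(iii)] If $y\ge\Lambda(a_{2k-1})$, then $\alpha$ is universal.
\end{enumerate}
\end{thm}

Let $\E^G$ denote expectation for Gaussian $q$. The conclusion of \cite[Theorems 1.6 and 1.12]{Ding} is
\begin{equation}\label{U}
\max_{i,j,\mu,\nu}\Big|(\E-\E^G)\,\theta\big(N\xi_\alpha(i)\xi_\alpha(j),\,N\zeta_\alpha(\mu)\zeta_\alpha(\nu)\big)\Big|\longrightarrow0
\end{equation}
for smooth $\theta$ with derivatives of polynomial growth. By a \emph{bounded test function} we mean a bounded smooth $\theta$ with bounded derivatives.

\begin{thm}[Fixed entries]\label{T3}
Let Assumptions \ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] Suppose $\Delta_E(\xi_\alpha,\zeta_\alpha)\to0$ in probability for a deterministic sequence $E\in\cS$. Then any fixed number of distinct entries $\sqrt N\zeta_\alpha(\mu)$ converge to independent standard Gaussians. If $\Sigma$ is discrete, the entries $(N/V_E(\sigma_i))^{1/2}\xi_\alpha(i)$ may be included. In particular, a universal $\alpha$ satisfies \eqref{U} for bounded test functions of the second variable, and for all bounded test functions if $\Sigma$ is discrete.
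\item[(ii)] If $\alpha$ is not universal, then \eqref{U} fails for some bounded test function.
\item[(iii)] If \eqref{U} holds for $\alpha=1$ and all smooth $\theta$ with derivatives of polynomial growth, then all moments of $q$ are finite.
\end{enumerate}
\end{thm}

So the moment hypothesis of \cite[Theorem 1.6]{Ding} cannot be weakened at all for the test functions allowed there. For bounded test functions and discrete $\Sigma$, Theorems \ref{T1} and \ref{T2} are statements about \eqref{U} itself.

These results rest on the following dichotomy, which holds for all singular vectors at once.

\begin{thm}[Singular values determine universality]\label{T4}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] There is $\epsilon'>0$ such that, with probability tending to one, for all $E\in\cS$ and all unit vectors $u,v$,
\[
\|Yv-\sqrt Eu\|+\|Y^*u-\sqrt Ev\|\le\epsilon'\quad\Longrightarrow\quad\Delta_E(u,v)\le\epsilon .
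\]
\item[(ii)] There is $c>0$ such that for every $\kappa>0$ the following holds with probability tending to one. There is a set of at most $\kappa N$ coordinates on which every pair $(\xi_\alpha,\zeta_\alpha)$ with $\dist(\lambda_\alpha,\cS\cup\{0\})\ge\epsilon$ has norm at least $c$.
\item[(iii)] A sequence $\alpha$ is universal if and only if $\lambda_\alpha-\gamma_\alpha\to0$ in probability.
\end{enumerate}
\end{thm}

\begin{rem}
The proofs use no local law, level repulsion or Dyson Brownian motion. The idea of treating all approximate eigenvectors by a first moment bound is due to Backhausz and Szegedy \cite{BSz}. For random regular graphs they obtained Gaussian limits of variance at most one. Here Lemma \ref{noloc} excludes a loss of variance. The determinant computation in Lemma \ref{gauss} is in the spirit of \cite{Fy}, and Lemma \ref{bdd} applies Lindeberg's method to a free energy as in \cite{Ch}. The treatment of large entries as low rank perturbations goes back to \cite{BBP}.
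\end{rem}

\begin{rem}
The high moment results cited above contain information that we do not recover. We do not treat fixed entries of left singular vectors for non-discrete $\Sigma$, projections on general directions, joint laws of several singular vectors, or rates. We also do not identify the limit law in Theorem \ref{T2}(ii).
\end{rem}

\paragraph{1.4. A consequence for statistics.} Take $\phi=1/2$, and let half of the $\sigma_i$ equal $10$ and half equal $1$. Solving $f'=0$ gives two components, separated by the gap $(a_3,a_2)\approx(1.79,2.81)$, and $n_1=M/2$. Consider $\xi_{M/2+1}$, the leading principal direction of the lower component. For Gaussian data, its squared mass on the high variance coordinates tends to $V_{a_3}(10)/4\approx0.05$. For normalized Student data with three degrees of freedom, Theorem \ref{T2}(i) shows that this mass tends to $V_{a_2}(10)/4\approx0.86$. (The masses converge because the two limiting block masses add up to one, by \eqref{id}.) The two models have the same population covariance and the same limiting spectrum, and in both the entries of $\sqrt N\zeta_{M/2+1}$ are asymptotically standard normal.

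\medskip
Section \ref{s2} collects the tools. Section \ref{s3} proves Theorem \ref{T4}(i). Section \ref{s4} counts the eigenvalues that enter or cross a gap and completes the proofs. The appendix proves Lemma \ref{minor}.

\medskip\noindent{\bf Conventions.} The constants $c,C>0$ do not depend on $N$ and may vary between lines. We write w.h.p.\ for ``with probability tending to one''. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Assumptions \ref{A1} and \ref{A2} are always in force. We call $q$ \emph{light} if it is bounded or Gaussian.

\section{Notations and tools}\label{s2}
Let $\cI$ be the disjoint union of the set $\cI_1$ of row indices $i$ and the set $\cI_2$ of column indices $\mu$. We write vectors in $\R^{\cI}$ as $w=(u,v)$, and we always put $s=\sqrt E$. Define
\[
H:=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad G(z):=(H-z)^{-1},\qquad z=s+\mathrm i\eta .
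\]
Then $(\xi_\alpha,\zeta_\alpha)$ is an eigenvector of $H$ with eigenvalue $\sqrt{\lambda_\alpha}$. If $n_+$ denotes the number of positive eigenvalues, then
\[
\cN(E):=\#\{\alpha:\lambda_\alpha>E\}=n_+(H-s).
\]
Let $\Pi(z)$ be the diagonal matrix with entries
\[
\Pi_{ii}=-\frac1{z(1+m(z^2)\sigma_i)},\qquad\Pi_{\mu\mu}=zm(z^2).
\]
By Assumption \ref{A2}, $\|\Pi\|+\|\Pi^{-1}\|\le C$ for $s$ in a compact subset of $(0,\infty)$ and all small $\eta\ge0$. For $S\subset\cI$ we denote restrictions by $w_S$ and $G_{SS}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lip}
|\Delta_E(w)-\Delta_E(w')|\le C\|w-w'\| .
\end{equation}

We shall use two identities:
\begin{equation}\label{id}
\phi\int V_E\,d\pi=1,\qquad\int\frac{\rho(dx)}{(x-E)^2}=\infty\qquad(E\in\cS).
\end{equation}
Where $\im m(E)>0$, the first is the imaginary part of $Em=mf(m)$. Such $E$ are dense in $\cS$, so it holds on $\cS$ by continuity. For the second, \eqref{f} gives
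\[
\frac{\im z}{\im m(z)}=\frac1{|m(z)|^2}-\phi\int\frac{\sigma^2\,\pi(d\sigma)}{|1+m(z)\sigma|^2}.
\]
The right side is continuous up to $(0,\infty)$, and it vanishes on $\cS$ by the same density argument. Hence $\im m(E+\mathrm i\eta)/\eta\to\infty$ as $\eta\downarrow0$, which is the second identity.

\begin{lem}\label{classical}
(i) Let $k<p$. On the closure of $J_k$ in $\R$, the function $m$ is negative and strictly increasing, and $\pi(\{\sigma:1+m\sigma>0\})>0$.

(ii) Let $q$ be light. Then $\|X\|\to1+\sqrt\phi$ in probability. For $0\le k\le p$ and every compact $J\subset J_k$, w.h.p.\ $\cN(E)=n_k$ for all $E\in J$.
\end{lem}
\begin{proof}
By \cite[Theorems 4.1 and 4.2]{SC}, a point $E>0$ lies outside $\supp\rho$ if and only if $E=f(x)$ for a real $x\ne0$ with $-1/x\notin\supp\pi$ and $f'(x)>0$. In that case $x=m(E)$. The function $x^2f'(x)$ decreases on each of the intervals $(0,\infty)$ and $(-\infty,-1/\min\supp\pi)$. At their left endpoints $f$ tends to $-\infty$ and to $0$ respectively. So if $E$ is in a gap and $m(E)$ lies in one of these intervals, then $(0,E]$ misses the support, that is, $E\in J_p$. This proves (i) on $J_k$, and Assumption \ref{A2}(ii) extends it to the endpoints.

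The norm limit is classical \cite[Chapter 5]{BS}. The count is the exact separation theorem of Bai and Silverstein \cite[Theorem 1.2]{BS99}. That theorem requires a finite fourth moment, and that a neighbourhood of $J$ avoid the support of the law defined by $(M/N,\pi_N)$ for large $N$. The latter follows from the criterion above. Indeed, by Assumption \ref{A2}(ii) the corresponding function $f_N$ converges to $f$ in $C^1$ near $m(J)$.
\end{proof}

In particular, $n_k/N\to\rho([a_{2k},\infty))$ for $k\ge1$. The next lemma is the only resolvent estimate we need. Its spectral parameter does not depend on $N$.

\begin{lem}\label{minor}
Let $q$ be light, and fix $s,\eta,\epsilon>0$. There is $\kappa>0$ such that w.h.p.
\[
\max_{|S|\le\kappa N}\|(G(z)-\Pi(z))_{SS}\|\le\epsilon .
\]
The same holds with $\eta=0$, uniformly for $E$ in a compact subset of $(0,\infty)\setminus\cS$.
\end{lem}

We pass from light variables to general ones by the following decomposition. It is important that $q_0$ is chosen before $\kappa$.

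\begin{lem}\label{dec}
Let $\epsilon>0$. There is a bounded function $q_0$ of $q$, with mean zero and variance one, whose associated matrix $H_0$ has the following property. For every $\kappa>0$, w.h.p.
\begin{equation}\label{HRB}
H=H_0+R+B,\qquad\|R\|\le\epsilon,
\end{equation}
where $B$ is symmetric, vanishes on $\cI_1\times\cI_1$ and $\cI_2\times\cI_2$, and is supported in $S\times S$ for a random set $S$ with $|S|\le\kappa N$.

If $\E|q|^{2+c}<\infty$ for some $c>0$, then for every sufficiently small fixed $\vartheta>0$ we may take $B$ to consist of the entries of $H$ with $|x_{i\mu}|>\vartheta$.
\end{lem}
\begin{proof}
We use the following theorem of Rebrova and Vershynin \cite[Theorem 1.1]{RV}. Consider an $n\times n$ matrix with i.i.d.\ entries of mean zero and variance one, and let $0<\kappa\le1/6$. With probability at least $1-7e^{-\kappa n/12}$, replacing a suitable $\kappa n\times\kappa n$ submatrix by zero reduces the norm to at most $C\kappa^{-1/2}\log(1/\kappa)\sqrt n$, where $C$ is absolute. Rectangular matrices are covered by embedding them in square ones.

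Let $q^K$ be $q\mathbf 1(|q|\le K)$, centered and normalized, and let $X^K$ be the associated matrix. Then $q^K\to q$ in $L^2$. For a small $\epsilon_1>0$, choose $K$ such that $\|q-q^{K'}\|_{L^2}\le\epsilon_1$ for all $K'\ge K$. Put $q_0=q^K$ and write
\[
X=X^K+(X^{K'}-X^K)+(X-X^{K'}).
\]
By the norm limit in Lemma \ref{classical}(ii), the second term has norm at most $C\epsilon_1$ w.h.p., with $C$ independent of $K$ and $K'$. Given $\kappa$, take $K'$ large. By the quoted theorem, w.h.p.\ the third term then has norm at most $\epsilon_1$ after we remove a block with at most $\kappa N$ rows and columns in total. This proves \eqref{HRB}.

For the last claim put $\vartheta_N=1/\log N$. The entries $x_{i\mu}\mathbf 1(|x_{i\mu}|\le\vartheta_N)-x^K_{i\mu}$ are $O(\vartheta_N)$. They have mean $o(1/N)$ and variance at most $2\epsilon_1^2/N$. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a symmetric $n\times n$ matrix with independent centered entries bounded by $b$, and with variances summing to at most $a^2$ in each row, has norm $O(a+b\sqrt{\log n})$ w.h.p. So these entries form a matrix of norm at most $C\epsilon_1$ w.h.p.

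Finally, $\PP(|x_{i\mu}|>\vartheta_N)\le N^{-1-c/3}$ for large $N$. Hence w.h.p.\ there are $o(N)$ such entries, and at most $D$ in any row or column, for a constant $D=D(c)$. By Schur's test, the entries with $\vartheta_N<|x_{i\mu}|\le\vartheta$ form a matrix of norm at most $D\vartheta$.
\end{proof}

\section{Singular vectors near the support}\label{s3}
In this section we prove Theorem \ref{T4}(i). Fix $E\in\cS$. For $0<\epsilon'\le1/4$, we call $w=(u,v)$ an \emph{$(\epsilon',\kappa)$-quasimode} of $H$ if $\|u\|,\|v\|\in[1-\epsilon',1+\epsilon']$ and
\[
(H-s)w=r+r',\qquad\|r\|\le\epsilon',\qquad|\supp r'|\le\kappa N .
\]
Note that $\|w\|\le2$. No bound on $\|r'\|$ is imposed, so this term can absorb the large entries of $H$.

The proof has three steps. We first show that quasimodes carry little mass on small sets. We then find their distribution for Gaussian $q$, and finally we transfer the result to other laws.

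\begin{lem}\label{noloc}
For every $\epsilon>0$ there is $\epsilon'>0$, not depending on $q$, with the following property. For every light $q$ there is $\kappa>0$ such that w.h.p.\ all $(\epsilon',\kappa)$-quasimodes satisfy
\[
\|(H-s)w\|\le\epsilon,\qquad\max_{|S|\le\kappa N}\|w_S\|\le\epsilon .
\]
\end{lem}
\begin{proof}
We have
\[
\Pi_{\mu\mu}=\frac12\int\Big(\frac1{\sqrt x-z}+\frac1{-\sqrt x-z}\Big)\rho(dx),\qquad
\im\Pi_{ii}=|\Pi_{ii}|^2(\eta+\sigma_i\im\Pi_{\mu\mu}).
\]
By \eqref{id} and monotone convergence, $\im\Pi(z)\ge2\eta\,\Theta(\eta)$ for a positive function $\Theta$ with $\Theta(\eta)\to\infty$ as $\eta\downarrow0$. Fix a small $\eta$ and put $\epsilon'=\eta^2$. Lemma \ref{minor} gives $\kappa$ such that w.h.p.
\[
(\im G)_{SS}\ge\eta\,\Theta(\eta),\qquad\|G_{SS}\|\le C\qquad\text{for all }|S|\le2\kappa N .
\]
Here $C$ depends on neither $\eta$ nor $q$.

Since $\|G(H-s)\|\le1$, we have $\|Gr'\|\le\|w\|+\|r\|/\eta\le3$. On the other hand, $G^*G=\eta^{-1}\im G$ gives $\|Gr'\|^2\ge\Theta(\eta)\|r'\|^2$. Thus $\|r'\|\le3\Theta(\eta)^{-1/2}$.

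Next, $w=Gr+Gr'-\mathrm i\eta Gw$. After enlarging $S$ to contain $\supp r'$, we obtain
\[
\|w_S\|\le\eta+\|G_{SS}\|\,\|r'\|+2\eta\,\|\eta^{-1}(\im G)_{SS}\|^{1/2}\le C\big(\Theta(\eta)^{-1/2}+\eta^{1/2}\big).
\]
Both claims follow by taking $\eta$ small.
\end{proof}

\subsection{The Gaussian ensemble}
Write $m=m(E)$ and define
\[
\Phi(\omega):=\phi\int\log|1+\omega\sigma|\,\pi(d\sigma)-\log|\omega|-E\re\omega,\qquad\omega\in\mathbb C\setminus\{0\}.
\]
The next lemma will single out the variance profile $V_E$.

\begin{lem}\label{saddle}
For every $r>0$ with $r\ne|m|$, there is a non-real $\omega$ with $|\omega|=r$ and $\Phi(\omega)>\Phi(m)$.
\end{lem}
\begin{proof}
The function $\Phi$ is subharmonic, so $\bar\Phi(r):=\max_{|\omega|=r}\Phi(\omega)$ is convex in $\log r$. On the circle $|\omega|=r$, with $x=\re\omega$,
\[
\Phi=\frac\phi2\int\log(1+2x\sigma+r^2\sigma^2)\,\pi(d\sigma)-\log r-Ex .
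\]
This is strictly concave in $x\in[-r,r]$. For $r=|m|$ its derivative vanishes at $x=\re m$, by \eqref{id}. Hence $\bar\Phi(|m|)=\Phi(m)$.

Near $m$, the function $\Phi$ is the real part of a primitive of $f-E$, so its gradient vanishes at $m$. Thus $r\mapsto\Phi(rm/|m|)$ is a minorant of $\bar\Phi$ that touches it at $|m|$ with zero slope. By convexity, $\bar\Phi\ge\Phi(m)$ everywhere.

Suppose equality held at some $r\ne|m|$. Then $\bar\Phi$ would be constant between $r$ and $|m|$. By the maximum principle $\Phi$ would be constant on an annulus, contrary to the strict concavity. So $\bar\Phi(r)>\Phi(m)$. By concavity, the supremum over $x\in(-r,r)$ equals $\bar\Phi(r)$, so $\omega$ can be taken non-real.
\end{proof}

\begin{lem}\label{gauss}
Let $q$ be Gaussian. For every $\epsilon>0$ there is $\eta>0$ such that w.h.p.\ every $w$ with $\|u\|,\|v\|\in[1-\eta,1+\eta]$ and $\|(H-s)w\|\le\eta$ satisfies $\Delta_E(w)\le\epsilon$.
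\end{lem}
\begin{proof}
Put $z=s+\mathrm i\eta$. We write $o_\eta(1)$ for deterministic error bounds that tend to zero when first $N\to\infty$ and then $\eta\downarrow0$. Let
\[
A:=\big\{w:\ \|u\|,\|v\|\in[1-\eta^{1/5},1+\eta^{1/5}],\ \ \Delta_E(w)\ge\epsilon/2\big\}.
\]
Given $H$, let $\nu_H$ be the centered Gaussian measure on $\R^\cI$ with covariance
\[
N^{-1}\eta^{3/2}\big((H-s)^2+\eta^2\big)^{-1}.
\]

\emph{Step 1: one bad vector makes $\nu_H(A)$ large.} The trace of the covariance is $\eta^{1/2}N^{-1}\im\operatorname{Tr}G$. By the Marchenko--Pastur law it is at most $C\eta^{1/2}$ w.h.p., with $C$ independent of $\eta$. So a centered ball $\mathcal B$ of radius $C\eta^{1/4}$ has $\nu_H(\mathcal B)\ge1/2$.

Suppose that $w_0$ satisfies the hypotheses of the lemma and $\Delta_E(w_0)>\epsilon$. For small $\eta$, \eqref{lip} gives $w_0+\mathcal B\subset A$. Also $\|(H-z)w_0\|^2\le5\eta^2$. The Cameron--Martin formula and the symmetry of $\mathcal B$ give
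\begin{equation}\label{low}
\nu_H(A)\ge\exp\Big(-\frac{N\|(H-z)w_0\|^2}{2\eta^{3/2}}\Big)\nu_H(\mathcal B)\ge\frac12e^{-3N\sqrt\eta}.
\end{equation}

\emph{Step 2: the averaged density.} The density of $\nu_H$ at $w$ is at most $|\det(H-z)|\,\varphi((H-s)w)$, where $\varphi$ is the density of $\mathrm N(0,N^{-1}\eta^{3/2}I)$. We have $|\det(H-z)|=|z|^{M-N}|\det(Y^*Y-z^2)|$. For $z'\in\mathbb C_+$,
\[
\int\log|x-z'|\,\rho(dx)=\phi\int\log|1+m(z')\sigma|\,\pi(d\sigma)-\log|m(z')|-\re\big(z'm(z')\big)-1 .
\]
Indeed, by \eqref{f} both sides are real parts of primitives of $-m(z')$, and their difference vanishes as $z'\to\mathrm i\infty$. Hence the event $\Omega$ on which
\begin{equation}\label{det}
N^{-1}\log|\det(H-z)|\le(\phi-1)\log s+\Phi(m)-1+o_\eta(1)
\end{equation}
holds w.h.p.

Fix $w\in A$ and put $b=u^*\Sigma u$. For small $\eta$ we have $b\in[\tau/2,2/\tau]$. The quantity $\E\varphi((H-s)w)$ is the density at $sw$ of $\mathrm N(0,N^{-1}\mathbf K)$, where
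\[
\mathbf K=\mathbf K_0+\eta^{3/2}I,\qquad
\mathbf K_0=\begin{pmatrix}\|v\|^2\Sigma&\Sigma uv^*\\ vu^*\Sigma&bI\end{pmatrix}.
\]
Let $\mathbf D$ be the block diagonal part of $\mathbf K_0$. The eigenvalues of $\mathbf D^{-1/2}\mathbf K_0\mathbf D^{-1/2}$ are $0,2,1,\dots,1$, and $\|\mathbf D\|\le C$. Therefore
\[
\det\mathbf K\ge c\eta^{3/2}\det\mathbf D=c\eta^{3/2}\|v\|^{2M}b^N\det\Sigma .
\]
With $y=(s\Sigma^{-1}u,0)$ we also have
\[
s^2w^*\mathbf K^{-1}w\ge2s\,w^*y-y^*\mathbf Ky\ge E\,u^*\Sigma^{-1}u-o_\eta(1).
\]
Let $C_N$ be the value at the origin of the density of $\mathrm N(0,N^{-1}(\Sigma\oplus I))$. Combining these bounds with \eqref{det}, we find that on $A$ the density of $\E[\mathbf 1_\Omega\nu_H]$ is at most
\begin{equation}\label{dens}
C_N\exp\Big(N\Big[(\phi-1)\log s+\Phi(m)-1-\tfrac12\log b-\tfrac E2u^*\Sigma^{-1}u+o_\eta(1)\Big]\Big).
\end{equation}

\emph{Step 3: comparison with product measures.} Let $\omega$ be non-real or equal to $m$. Let $\varphi_\omega$ be the joint density of independent centered Gaussians $u(i)$ and $v(\mu)$, with variances $\sigma_i/(NE|1+\omega\sigma_i|^2)$ and $1/N$. Explicitly,
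\[
\varphi_\omega(w)=C_N\,s^M\prod_i|1+\omega\sigma_i|\cdot\exp\Big(-\frac{NE}2\big[u^*\Sigma^{-1}u+2\|u\|^2\re\omega+|\omega|^2b\big]-\frac N2\|v\|^2\Big).
\]
With $\psi(x)=x-1-\log x$, the bound \eqref{dens} can thus be written as
\begin{equation}\label{ratio}
\varphi_\omega(w)\exp\Big(N\Big[\Phi(m)-\Phi(\omega)+\tfrac12\psi(E|\omega|^2b)+o_\eta(1)\Big]\Big).
\end{equation}

For each $b_0\in[\tau/2,2/\tau]$ we choose an $\omega$ with $E|\omega|^2b_0=1$, so that the $\psi$ term vanishes at $b=b_0$. If $E|m|^2b_0\ne1$, we take $\omega$ from Lemma \ref{saddle}; then $\Phi(m)-\Phi(\omega)<0$. If $E|m|^2b_0=1$, we take $\omega=m$. Under $\varphi_m$ we have $\Delta_E(w)\to0$ in probability, by the law of large numbers. All variances are $O(1/N)$, so \eqref{lip} and Gaussian concentration give $\int_A\varphi_m\le e^{-cN}$.

In both cases $b_0$ has a neighbourhood on which the corresponding part of $A$ contributes at most $\exp(-N(c-o_\eta(1)))$ to the integral of \eqref{ratio}. Neither this neighbourhood nor $c=c(b_0)>0$ depends on $\eta$. A finite subcover gives $c>0$ such that $\E[\mathbf 1_\Omega\nu_H(A)]\le e^{-cN}$ for all small $\eta$ and large $N$. If moreover $3\sqrt\eta<c$, Markov's inequality shows that \eqref{low} has probability tending to zero.
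\end{proof}

\subsection{The comparison argument}
\begin{lem}\label{bdd}
For every $\epsilon>0$ there is $\epsilon'>0$, not depending on $q$, with the following property. For every bounded $q$ there is $\kappa>0$ such that w.h.p.\ all $(\epsilon',\kappa)$-quasimodes satisfy $\Delta_E(w)\le\epsilon$.
\end{lem}
\begin{proof}
By Lemmas \ref{noloc} and \ref{gauss}, there is $\epsilon_1\in(0,1/4)$ such that, for Gaussian entries, w.h.p.\ all $(\epsilon_1,\epsilon_1)$-quasimodes have $\Delta_E<\epsilon/2$. Let $\epsilon_2>0$ be small. Let $\epsilon'\le\epsilon_2$ and $\kappa$ be given by Lemma \ref{noloc} with accuracy $\epsilon_2$.

Let $\mathcal K$ be the deterministic set of all $w\in\epsilon_2N^{-1/2}\mathbb Z^\cI$ with
\[
\|w\|_\infty\le2(\kappa N)^{-1/2},\qquad\|u\|,\|v\|\in[1-\epsilon_1,1+\epsilon_1],\qquad\Delta_E(w)\ge\epsilon/2 .
\]
Then $|\mathcal K|\le e^{CN}$. With $g(x)=x^2/(1+x^2)$, define
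\[
\mathcal L(w):=\sum_{t\in\cI}g\big(\sqrt N((H-s)w)_t\big),\qquad\mathcal M:=\frac1N\min_{w\in\mathcal K}\mathcal L(w).
\]

Suppose $w\in\mathcal K$ and $\mathcal L(w)\le\epsilon_1^2N/2$. Then at most $\epsilon_1^2N$ entries of $(H-s)w$ exceed $N^{-1/2}$ in modulus, and the others have total norm at most $\epsilon_1$. So $w$ is an $(\epsilon_1,\epsilon_1)$-quasimode. Hence $\mathcal M>\epsilon_1^2/2$ w.h.p.\ for Gaussian entries.

Now let $q$ be bounded, and suppose that some $(\epsilon',\kappa)$-quasimode $w$ has $\Delta_E(w)>\epsilon$. At most $\kappa N$ of its entries exceed $2(\kappa N)^{-1/2}$ in modulus. Replace these by zero, and round the others towards zero onto the lattice. By Lemmas \ref{noloc} and \ref{classical}(ii), w.h.p.\ the resulting vector $w'$ satisfies
\[
\|w'-w\|+\|(H-s)w'\|\le C\epsilon_2,
\]
with $C$ independent of $q$. If $\epsilon_2$ is small in terms of $\epsilon$ and $\epsilon_1$, this gives $w'\in\mathcal K$ and $\mathcal M\le\epsilon_1^2/8$. It remains to show that the last inequality has probability tending to zero. We may assume $\mathcal K\ne\emptyset$.

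For a large constant $K$, the function
\[
F:=-\frac1{KN}\log\sum_{w\in\mathcal K}e^{-K\mathcal L(w)}
\]
satisfies $\mathcal M-\epsilon_1^2/4\le F\le\mathcal M$. The variable $q_{i\mu}$ enters only two terms of $\mathcal L(w)$, with coefficients $\sqrt{\sigma_i}\,v(\mu)$ and $\sqrt{\sigma_i}\,u(i)$. These are $O(N^{-1/2})$, and $g$ has bounded derivatives. So $\partial^j\mathcal L/\partial q_{i\mu}^j=O(N^{-j/2})$ and $\partial^jF/\partial q_{i\mu}^j=O(N^{-1-j/2})$ for $j=1,2,3$, uniformly in all the entries.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\epsilon_1^2/8]$ and to $0$ on $[\epsilon_1^2/4,\infty)$. The third derivative of $\chi(F)$ in any entry is $O(N^{-5/2})$. Replace the $MN$ entries by Gaussians one at a time. Since two moments match, Taylor's formula gives
\[
\PP(\mathcal M\le\epsilon_1^2/8)\le\E\chi(F)=\E^G\chi(F)+O(N^{-1/2})\longrightarrow0 .\qedhere
\]
\end{proof}

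\begin{proof}[Proof of Theorem \ref{T4}(i)]
Fix $E\in\cS$, and take $\epsilon'$ from Lemma \ref{bdd} with accuracy $\epsilon/2$. Choose $q_0$ in Lemma \ref{dec} so that $\|R\|\le\epsilon'/4$. Then take the $\kappa$ that Lemma \ref{bdd} provides for $q_0$. If $u,v$ are unit vectors and $\|(H-s)w\|\le\epsilon'/2$, the identity
\[
(H_0-s)w=\big[(H-s)w-Rw\big]-Bw
\]
shows that $w$ is an $(\epsilon',\kappa)$-quasimode of $H_0$. So w.h.p.\ all such $w$ have $\Delta_E(w)\le\epsilon/2$. Since $\Gamma_E$ is continuous in $E$, the assertion follows simultaneously for all energies in a neighbourhood of $E$ in $\cS$, with $\epsilon'/4$ in place of $\epsilon'$. We conclude by the compactness of $\cS$.
\end{proof}

\section{Singular vectors near the edges}\label{s4}
\subsection{Eigenvalues in the gaps}
Fix a compact $J\subset(0,\infty)\setminus\cS$ and a small $\epsilon_1>0$. Apply Lemma \ref{dec}, and put $H_1=H_0+R$ and $G_1=(H_1-s)^{-1}$. By Lemma \ref{classical}(ii), w.h.p.\ $\|H_0\|+\|(H_0-s)^{-1}\|\le C$ for $E\in J$, where $C$ does not depend on $q_0$. We take the bound on $\|R\|$ small, and then $\kappa$ small. By Lemma \ref{minor} and the resolvent identity, w.h.p.
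\begin{equation}\label{G1}
\|H_1\|+\|G_1\|\le C,\qquad\big((G_1)_{SS}\big)^{-1}=\Pi_{SS}^{-1}+R',\qquad\|R'\|\le\epsilon_1 .
\end{equation}
This holds simultaneously for all $E\in J$ and all $|S|\le2\kappa N$. Moreover $n_+(H_1-s)=n_k$ for $E\in J\cap J_k$.

Let $S$ be any such set with $B$ supported in $S\times S$. The matrices $H-s$ and $H_1-s$ have the same block on $S^c\times S^c$. This block is invertible because $(G_1)_{SS}$ is. Its Schur complements in the two matrices are $((G_1)_{SS})^{-1}+B_{SS}$ and $((G_1)_{SS})^{-1}$. By the additivity of inertia, for $E\in J\cap J_k$,
\begin{equation}\label{inertia}
\cN(E)=n_k+n_+(W)-|S_+|,\qquad W:=\Pi_{SS}^{-1}+R'+B_{SS},\quad S_+:=\{t\in S:\Pi_{tt}>0\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T4}(ii)]
Let $w=(\xi_\alpha,\zeta_\alpha)$ and $E=\lambda_\alpha$. If $s\ge2\|H_1\|$, then $sw_{S^c}=(H_1w)_{S^c}$ gives $\|w_{S^c}\|\le\|w\|/2$. The remaining values of $E$ lie in a compact set $J$ as above. There $w=-G_1Bw$, so \eqref{G1} gives $\|Bw\|\ge c$. Since $Bw$ is supported in $S$, we have $w_S=-(G_1)_{SS}(Bw)_S$. Using \eqref{G1} again, we get $\|w_S\|\ge c$. The constants do not depend on $\kappa$.
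\end{proof}

\begin{lem}\label{count}
Fix $0\le k\le p$ and $E\in J_k$.
\begin{enumerate}
\item[(i)] W.h.p.\ $\cN(E)\ge n_k$.
\item[(ii)] If $\E|q|^{2+c}<\infty$ for some $c>0$, there is $\vartheta>0$ such that w.h.p.\ $\cN(E)\le n_k+\#\{(i,\mu):|x_{i\mu}|>\vartheta\}$.
\item[(iii)] Let $k<p$. There are $L,c>0$ such that the following holds for $P_N:=\PP(|q|>L\sqrt N)$. Along any subsequence on which $N^2P_N$ is bounded away from zero,
\[
\liminf\PP\big(\cN(E)\ge n_k+cN^2P_N\big)>0 .
\]
\item[(iv)] Let $k<p$ and let $q$ be as in Theorem \ref{T2}. Then $(\cN(E)-n_k)/T_N\to\Lambda(E)$ in probability.
\end{enumerate}
\end{lem}
\begin{proof}
Write $m=m(E)$.

(i) If $m<0$ then $S_+\subset\cI_1$, and if $m>0$ then $S_+\subset\cI_2$. In either case $B$ vanishes on $S_+\times S_+$. So $W\ge c>0$ on $\R^{S_+}$, and $n_+(W)\ge|S_+|$. This is the source of the asymmetry between left and right edges.

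(ii) Use the second form of $B$ in Lemma \ref{dec}. Each entry with $|x_{i\mu}|>\vartheta$ contributes to $B$ a matrix with one positive eigenvalue. It therefore raises $n_+$ by at most one.

(iii) Let $L\ge1$, and call an entry \emph{large} if $|x_{i\mu}|>L$. We realize $X$ as follows. First draw a matrix $X^-$ with i.i.d.\ entries conditioned not to be large. Then, independently with probability $P_N$, replace each entry by one conditioned to be large.

The entries of $\sqrt NX^-$ have mean $O(N^{-1/2})$ and variance $1+o(1)$. Apply the theorem of Rebrova and Vershynin after centering. W.h.p.\ there is a set of at least $N/2$ columns, determined by $X^-$, on which $X^-$ has norm at most $C$. Here $C$ does not depend on $L$. By Lemma \ref{classical}(i), at least $cN$ rows satisfy $1+m\sigma_i>0$.

Given $X^-$, the number of large entries in these rows and columns is binomial with mean at least $cN^2P_N$. Finite variance gives $NP_N\to0$. So the expected number of large entries that share a row or a column with another one is $O(N^3P_N^2)=o(N^2P_N)$. By the Paley--Zygmund and Markov inequalities, with probability bounded away from zero the chosen rows and columns contain $r\ge cN^2P_N$ large entries $(i_a,\mu_a)$, each of which is the only large entry in its row and its column. W.h.p.\ $r\le\kappa N/2$, so we may add the indices $i_a,\mu_a$ to $S$. None of them belongs to $S_+$.

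Let $y_0\in\R^{S_+}$ and $y_1=\sum_ac_a\big(e_{i_a}+\operatorname{sgn}(x_{i_a\mu_a})e_{\mu_a}\big)$. Since $B=H-H_1$, we have $\|W-H_{SS}\|\le C$. In the columns $\mu_a$, the matrices $X$ and $X^-$ differ only at the positions $(i_a,\mu_a)$. Hence
\[
y_0^*Wy_0\ge c\|y_0\|^2,\qquad|y_0^*Wy_1|\le C\|y_0\|\|y_1\|,\qquad y_1^*Wy_1\ge(\sqrt\tau L-C)\|y_1\|^2,
\]
with $c$ and $C$ independent of $L$. For large $L$, the form $W$ is therefore positive definite on a space of dimension $|S_+|+r$. Now apply \eqref{inertia}.

(iv) Use the second form of $B$. The number $n_+(W)$ lies between the two numbers $n_+(\Pi_{SS}^{-1}+B_{SS}\pm\epsilon_1)$. The expected number of entries with $|x_{i\mu}|>\vartheta$ that share a row or a column with another one is $O(T_N^2/N)=o(T_N)$. Deleting them changes $n_+$ by $o(T_N)$ in probability. What remains is a direct sum of diagonal entries and of blocks
\[
\begin{pmatrix}-s(1+m\sigma_i)\pm\epsilon_1&\sqrt{\sigma_i}\,x_{i\mu}\\ \sqrt{\sigma_i}\,x_{i\mu}&(sm)^{-1}\pm\epsilon_1\end{pmatrix},\qquad m<0 .
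\]
If $1+m\sigma_i<0$, the block has one positive eigenvalue, which is already counted in $|S_+|$. If $1+m\sigma_i>0$, it has one when
\[
x_{i\mu}^2>\frac{1+m\sigma_i}{-m\sigma_i}\,(1+O(\epsilon_1)),
\]
and none otherwise. These thresholds are deterministic and lie in a compact subset of $(0,\infty)$, and we take $\vartheta^2$ below all of them. The number of entries exceeding their thresholds is a sum of independent indicators. By regular variation its mean is $T_N(\Lambda(E)+O(\epsilon_1)+o(1))$. Since $T_N\to\infty$, Chebyshev's inequality applies. Finally let $\epsilon_1\downarrow0$.
\end{proof}

\subsection{Proofs of the main results}
Let $\alpha$ be as in \eqref{alpha}. We claim that, in probability,
\begin{equation}\label{loc}
\min(\lambda_\alpha,a_{2k-1})-\gamma_\alpha\to0,\qquad(\lambda_\alpha-a_{2k-2})_+\to0\quad(k\ge2).
\end{equation}
Indeed, $\alpha/N-\rho([\gamma_\alpha,\infty))\to0$, and $\cN(E)/N\to\rho((E,\infty))$ for every $E>0$. Also, $\rho$ charges every subinterval of $\cS$. This gives \eqref{loc}, provided that $\lambda_\alpha$ does not fall below $a_{2k}$ by a fixed amount. That is excluded by Lemma \ref{count}(i), since $\alpha\le n_k$.

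\begin{proof}[Proof of Theorem \ref{T4}(iii) and Theorem \ref{T3}(ii)]
If $\lambda_\alpha-\gamma_\alpha\to0$ in probability, then $\alpha$ is universal by Theorem \ref{T4}(i). By \eqref{loc} and Lemma \ref{classical}(ii), this applies to every $\alpha$ when $q$ is Gaussian.

Now suppose that $\lambda_\alpha-\gamma_\alpha$ does not tend to zero. We show that $\alpha$ is not universal and that \eqref{U} fails for a bounded test function. Put $a=a_{2k-1}$ and $a'=a_{2k-2}$. By \eqref{loc}, we may pass to a subsequence on which $\gamma_\alpha\to a$ and the law of $\lambda_\alpha$ converges to a law $\varsigma\ne\delta_a$ on $[a,a']\subset(0,\infty]$.

Assume, for a contradiction, that $\alpha$ is universal or that \eqref{U} holds for all bounded test functions. Let $I\in\cI_1$ and $I'\in\cI_2$ be uniform and independent of everything else. Since $\alpha$ is universal in the Gaussian case, either assumption gives
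\begin{equation}\label{avg}
\big(\sigma_I,N\xi_\alpha(I)^2\big)\Rightarrow\big(\sigma,V_a(\sigma)Z^2\big),\qquad N\zeta_\alpha(I')^2\Rightarrow Z^2 .
\end{equation}
For $w=(\xi_\alpha,\zeta_\alpha)$ put
\[
D_K:=\sum_t(w_t^2-K/N)_+=2-\sum_t\min(w_t^2,K/N).
\]
By \eqref{avg} and \eqref{id}, $\lim_{K\to\infty}\lim_N\E D_K=0$. Apply Theorem \ref{T4}(ii) with $\kappa=c^2/(2K)$. It shows that w.h.p.\ the event $\dist(\lambda_\alpha,\cS\cup\{0\})\ge\epsilon$ implies $D_K\ge c^2/2$. So the probability of this event tends to zero for every $\epsilon>0$. It follows that $k\ge2$ and $\varsigma=(1-\varpi)\delta_a+\varpi\delta_{a'}$ with $\varpi>0$.

By Theorem \ref{T4}(i), the first limit in \eqref{avg} is then the corresponding mixture of the laws of $(\sigma,V_a(\sigma)Z^2)$ and $(\sigma,V_{a'}(\sigma)Z^2)$. This forces $V_a=V_{a'}$ on $\supp\pi$. For $\sigma\in\supp\pi$, the real function $1+m(E)\sigma$ has no zero on $[a,a']$. Hence
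\[
\sqrt a\,(1+m(a)\sigma)=\sqrt{a'}\,(1+m(a')\sigma)\qquad(\sigma\in\supp\pi).
\]
Since $p\ge2$, the measure $\pi$ is not a point mass. So these two affine functions of $\sigma$ coincide, which gives $a=a'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{loc} and Theorem \ref{T4}(iii),
\begin{equation}\label{crit}
\alpha\text{ is universal}\iff\text{for every }E\in J_{k-1},\ \text{w.h.p. }\cN(E)-n_{k-1}<l .
\end{equation}
If $\delta=1$, then \eqref{tail} always holds, and the Marchenko--Pastur law gives $\cN(E)-n_{k-1}=o(N)$ in probability. So let $\delta<1$.

Suppose that \eqref{tail} holds. Then $\E|q|^{2+c}<\infty$ for some $c>0$. For each $\vartheta>0$, the expected number of entries with $|x_{i\mu}|>\vartheta$ is $o(N^\delta)$. Lemma \ref{count}(ii) and Markov's inequality verify \eqref{crit}.

Suppose that \eqref{tail} fails, so that $\PP(|q|>x_j)\ge cx_j^{2\delta-4}$ for some $x_j\to\infty$. Fix $E\in J_{k-1}$ and take $L$ from Lemma \ref{count}(iii). Along $N=\lfloor x_j^2/L^2\rfloor$ we have $N^2P_N\ge cN^\delta$. So the integer $\cN(E)-n_{k-1}$ is at least $\lceil cN^\delta\rceil$ with probability bounded away from zero. Thus \eqref{crit} fails whenever $l\le\lceil cN^\delta\rceil$.
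\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $E\in J_{k-1}$. By Lemma \ref{count}(iv), w.h.p.\ $\lambda_\alpha>E$ if $y<\Lambda(E)$, and $\lambda_\alpha\le E$ if $y>\Lambda(E)$. Since $\Lambda$ is continuous and strictly decreasing, \eqref{crit} shows that $\alpha$ is universal exactly in case (iii).

In case (i), these bounds and \eqref{loc} give $\lambda_\alpha\to a_{2k-2}$, and Theorem \ref{T4}(i) applies. In case (ii), $\lambda_\alpha$ tends to the point of $J_{k-1}$ where $\Lambda=y$, or to infinity if $k=1$ and $y=0$. Then Theorem \ref{T4}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(i) and (iii)]
(i) The law of $(\xi_\alpha,\zeta_\alpha)$ is invariant under permutations of $\cI_2$, and under permutations of $\cI_1$ that preserve $\Sigma$. So fixed entries are distributed as samples without replacement from $\zeta_\alpha$ and from the blocks of $\xi_\alpha$. These samples are drawn independently, given the two vectors.

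Pass to a subsequence on which $E$ converges. The empirical law of $\sqrt N\zeta_\alpha$ converges in probability to $\mathrm N(0,1)$. If $\Sigma$ is discrete, each block has size of order $N$, so the empirical law of $(N/V_E(\sigma_i))^{1/2}\xi_\alpha(i)$ on each block does too. The limits are deterministic, so the samples are asymptotically independent. The same applies to Gaussian $q$ with $E=\gamma_\alpha$, and this gives \eqref{U}.

(iii) By part (ii) and Theorem \ref{T4}(iii), $\lambda_1\to a_1$ in probability. Hence $\|X\|\le C_0$ w.h.p.\ for a constant $C_0$. Let $X^{i\mu}$ be $X$ with the entry $x_{i\mu}$ replaced by zero. It is independent of $x_{i\mu}$, and $\|X^{i\mu}\|\le2\|X\|$. For $L>2C_0$ the events
\[
\Omega_{i\mu}:=\{\|X^{i\mu}\|\le2C_0,\ |x_{i\mu}|>L\}
\]
are disjoint. For large $N$ each has probability at least $\frac12\PP(|q|>L\sqrt N)$. On $\Omega_{i\mu}$,
\[
\sqrt{\sigma_i}\,|x_{i\mu}|\le\|Y\zeta_1\|\le\sqrt{\sigma_i}\,|x_{i\mu}|\,|\zeta_1(\mu)|+2C_0\tau^{-1/2},
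\]
so $|\zeta_1(\mu)|\ge1/2$ if $L$ is large. By exchangeability, for every integer $r\ge1$,
\[
\E\big(N\zeta_1(\mu)^2\big)^r=N^{r-1}\,\E\sum_\nu\zeta_1(\nu)^{2r}\ge\tfrac12\,4^{-r}MN^r\,\PP(|q|>L\sqrt N).
\]
For Gaussian $q$ the vector $\zeta_1$ is uniform on the sphere, so the left side is bounded. By \eqref{U} it is bounded for our $q$ as well. Thus $\PP(|q|>x)=O(x^{-2r-2})$ for every $r$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{minor}}
In this appendix constants may depend on $z$ and on $q$. For $t\in\cI$, let $h_t$ be the $t$-th column of $H$. Let $G^{(t)}$ be the resolvent of $H$ with row and column $t$ removed, extended by zeros. Then $h_t$ is independent of $G^{(t)}$, and Schur's formula gives
\begin{equation}\label{schur}
G=G^{(t)}+G_{tt}(e_t-G^{(t)}h_t)(e_t-G^{(t)}h_t)^\top,\qquad G_{tt}^{-1}=-z-h_t^\top G^{(t)}h_t .
\end{equation}

\emph{The mean.} Given $G^{(t)}$, the quadratic form in \eqref{schur} has variance $O(1/N)$. The matrix $G-G^{(t)}$ has rank one and norm at most $2/\eta$. Therefore, with errors $O(N^{-1/2})$ in $L^2$,
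\[
G_{ii}^{-1}\approx-z-\frac{\sigma_i}N\sum_\mu G_{\mu\mu},\qquad G_{\mu\mu}^{-1}\approx-z-\frac1N\sum_i\sigma_iG_{ii}.
\]
The Marchenko--Pastur law gives $N^{-1}\sum_\mu G_{\mu\mu}=zN^{-1}\operatorname{Tr}(Y^*Y-z^2)^{-1}\to zm(z^2)$. Insert this in the first relation, insert the result in the second, and use \eqref{f}. Since $|G_{tt}|$ and $|\Pi_{tt}|$ are at most $1/\eta$, we obtain $\max_t\E|G_{tt}-\Pi_{tt}|^2\to0$.

For a real unit vector $w$, put $g_t=w^\top G^{(t)}h_t$. Given $G^{(t)}$, this variable is centered and sub-Gaussian with variance proxy $C/N$. By \eqref{schur}, $(Gw)_t=G_{tt}(w_t-g_t)$. Hence, uniformly in $w$,
\[
\E\,w^\top(G-\Pi)w=\sum_tw_t\,\E\big[(G_{tt}-\Pi_{tt})(w_t-g_t)\big]=o(1)\sum_t|w_t|\big(|w_t|+N^{-1/2}\big)=o(1).
\]

\emph{Concentration.} Let $w,w'$ be real unit vectors, each supported in $\cI_1$ or in $\cI_2$, and define $g'_t$ from $w'$. Choose $j\in\{1,2\}$ such that $w_tw'_t=0$ for all $t\in\cI_j$. The vectors $h_t$, $t\in\cI_j$, are independent and determine $H$. Reveal them one at a time, and let $\E_t$ denote the resulting conditional expectations. By \eqref{schur}, the martingale differences of $w^\top Gw'$ are
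\[
D_t=(\E_t-\E_{t-1})\big[G_{tt}(g_tg_t'-w_tg_t'-w_t'g_t)\big].
\]
Given the past, $D_t$ is the sum of two centered variables. One is sub-exponential with norm at most $C/N$, and the other is sub-Gaussian with variance proxy $C(w_t^2+w_t'^2)/N$. So for real $x$ with $|x|\le cN$,
\[
\E_{t-1}e^{x\re D_t}\le\exp\Big(Cx^2\Big(\frac{w_t^2+w_t'^2}N+\frac1{N^2}\Big)\Big),
\]
and likewise for $\im D_t$. These exponents sum to at most $Cx^2/N$. Now split a general unit vector into its two parts, and combine Chernoff's bound with the estimate of the mean. For fixed $\epsilon\le1$ and large $N$ we get, uniformly over real unit vectors $w$,
\[
\PP\big(|w^\top(G-\Pi)w|>\epsilon/4\big)\le Ce^{-c\epsilon^2N}.
\]

\emph{Union bound.} For each $S$ with $|S|\le\kappa N$, take a $1/4$-net of the unit sphere of $\R^S$ with at most $9^{|S|}$ points. Together these nets have at most $\exp(C\kappa\log(1/\kappa)N)$ points. For small $\kappa$, w.h.p.\ $|w^\top(G-\Pi)w|\le\epsilon/4$ at all of them. The real and imaginary parts of $(G-\Pi)_{SS}$ are real symmetric matrices, so each then has norm at most $\epsilon/2$.

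Finally, let $E$ range over a compact subset of $(0,\infty)\setminus\cS$. By Lemma \ref{classical}(ii), w.h.p.\ $G$ is Lipschitz in a fixed complex neighbourhood of the corresponding values of $s$, with a constant independent of $N$. The same is true of $\Pi$. So the case $\eta=0$ follows from the case $\eta>0$, applied at finitely many points. \qed

\end{document}
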